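\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\overline{\Phi}}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On an exact binomial bound for large deviations of normalized sums of independent bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equal weights do not always maximize the tail at $x$ of a normalized sum of $n$ independent Rademacher random variables. It is shown that, for any $c>6^{1/3}$ and all large $n$, they do so at every atom $x\ge cn^{1/6}$ of the equal-weight sum, even if the Rademacher variables are replaced by arbitrary independent zero-mean variables with values in $[-1,1]$. The constant $6^{1/3}$ cannot be lowered. For large $n$, the finite-dimensional equal-weight conjecture for Rademacher sums is also shown to hold for a positive proportion of the thresholds in $[0,\sqrt n\,]$, to fail for a positive proportion of them, and to be off by exactly the factor $n/8$ in the worst case.
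\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60E15; secondary 60F10, 60G50, 05D05.

\noindent\emph{Keywords:} probability inequalities, large deviations, Rademacher sums, bounded random variables, binomial tails, Russo's formula.

\bigskip

Throughout, $\vp_1,\vp_2,\dots$ denote independent Rademacher random variables (r.v.'s), that is, r.v.'s uniform on $\{-1,1\}$. Put $W_n:=(\vp_1+\dots+\vp_n)/\sqrt n$ and, for real $x$,
\begin{align*}
M_n(x)&:=\max\big\{\P(a_1\vp_1+\dots+a_n\vp_n\ge x)\colon a_1^2+\dots+a_n^2=1\big\},\\
M_n^=(x)&:=\max_{1\le m\le n}\P(W_m\ge x).
\end{align*}
By an observation of Efron \cite{efron}, $M_n$ gives the worst-case size of Student's test for $n$ independent symmetric observations. Geometrically, for $x>0$, $2^nM_n(x)$ is the largest number of points of $\{-1,1\}^n$ in a closed half-space at distance $x$ from the origin.

The best known bounds on $M_n$ mostly do not involve $n$. Write $\G$ for the standard normal tail. For $x>0$, Hoeffding's bound $e^{-x^2/2}$ \cite{hoeffding} has been improved to $3.18\,\G(x)$ by Bentkus and Dzindzalieta \cite{BD} and to $(1+14.11/x)\G(x)$ by Pinelis \cite{pin12}. When $x$ is of order $\sqrt n$, all three exceed $M_n(x)$ by a factor exponential in $n$. A bound of the right order on the set
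\[
L_n:=\big\{(n-2k)/\sqrt n\colon k=0,\dots,n\big\}
\]
of the atoms of $W_n$ was derived by Pinelis \cite[Theorem~5]{pin99} from the moment comparison of Eaton \cite{eaton}. It says that, if $\xi_1,\dots,\xi_n$ are independent zero-mean r.v.'s with values in $[-1,1]$ and $a_1^2+\dots+a_n^2=1$, then
\begin{equation}\label{eq:pin}
\P(a_1\xi_1+\dots+a_n\xi_n\ge x)\le\tfrac{2e^3}9\,\P(W_n\ge x)\quad\text{for }x\in L_n;
\end{equation}
here $2e^3/9=4.46\ldots$. See \cite{pin06} for versions between the atoms and for martingales. The exact bound is known for symmetric summands when the $\ell^2$ constraint on the weights is replaced by an $\ell^\infty$ one \cite{DJS}.

The natural guess for the exact value of $M_n$ is
\begin{equation}\label{eq:conj}
M_n(x)\overset{(?)}=M_n^=(x).
\end{equation}
It is correct for $0<x\le\sqrt2$, by the theorem of Keller and Klein \cite{KK}. However, Zhubr \cite{zhubr} found counterexamples to \eqref{eq:conj}, and Pinelis \cite{pin15} refuted even its dimension-free version, attributed to Edelman. (We rely on \cite{pin15} for the contents of \cite{zhubr}.)

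Two observations suggest what can be saved. First, a counterexample of Zhubr and Pinelis with $n$ nonzero weights has $x^2=n-4+\frac4{n-1}$, whereas $W_n$ has an atom at the point whose square is $n-4+\frac4n$. So these examples live immediately to the right of an atom, where the tail of $W_n$ has just dropped. Second, for large $x$ and $n$ of order $x^6$, the tail of $W_n$ at an atom $x$ is about $\G(x)\big(1+\frac x{\sqrt n}-\frac{x^4}{12n}\big)$, and this expression increases with $n$ as long as $x^3>6\sqrt n$. One may therefore hope that, in this range and all the way up to $x=\sqrt n$, a smooth interpolation of the tail of $W_n$ through its atoms is an upper bound, with no extra factor.

The interpolation is the classical one. For $-n<y<n+2$, let
\begin{equation}\label{eq:Q}
\rho_{n,y}(t):=\frac{e^{ty}(1-\tanh t)}{\cosh^nt},\qquad
Q_n(y):=\frac{\int_{-\infty}^0\rho_{n,y}(t)\,dt}{\int_{-\infty}^\infty\rho_{n,y}(t)\,dt}.
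\end{equation}
The substitution $s=\frac12(1+\tanh t)$ gives
\begin{equation}\label{eq:beta}
\rho_{n,y}(t)\,dt=2^ns^{\alpha-1}(1-s)^{\beta-1}\,ds,\qquad
\alpha:=\frac{n+y}2,\quad\beta:=\frac{n-y}2+1.
\end{equation}
Thus $Q_n(y)$ is the incomplete beta ratio $I_{1/2}(\alpha,\beta)$, and so
\[
Q_n(x\sqrt n)=\P(W_n\ge x)\quad\text{for all positive }x\in L_n.
\]

\begin{theorem}\label{th:main}
For each $c>6^{1/3}=1.817\ldots$ there is $n_0$ with the following property. Let $n\ge n_0$, let $\xi_1,\dots,\xi_n$ be independent zero-mean r.v.'s with values in $[-1,1]$, and let $a_1^2+\dots+a_n^2=1$. Then
\begin{equation}\label{eq:main}
\P(a_1\xi_1+\dots+a_n\xi_n\ge x)\le Q_n(x\sqrt n)\quad\text{for }cn^{1/6}\le x\le\sqrt n.
\end{equation}
Equality holds if and only if $x\in L_n$, all the $|a_i|$ are equal, and all the $\xi_i$ are Rademacher. In particular, $M_n(x)=M_n^=(x)=\P(W_n\ge x)$ for every $x\in L_n$ with $x\ge cn^{1/6}$.
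\end{theorem}

In this range, then, the factor $2e^3/9$ in \eqref{eq:pin} can be removed altogether. The range is asymptotically the largest possible:

\begin{proposition}\label{prop:sharp}
If $n\to\infty$ and $x/n^{1/6}$ tends to a limit in $(0,6^{1/3})$, then eventually $M_n^=(x)>Q_n(x\sqrt n)$.
\end{proposition}

Here are two consequences of Theorem~\ref{th:main}, with $c$ and $n\ge n_0$ as in its statement. Let $Y_1,\dots,Y_n$ be independent symmetric r.v.'s, and let $V:=\sum Y_i/(\sum Y_i^2)^{1/2}$ (with $0/0:=0$), so that Student's statistic is an increasing function of $V$. Conditioning on the $|Y_i|$ shows that $\P(V\ge x)\le Q_n(x\sqrt n)$ in the range \eqref{eq:main}, and at the atoms this bound is attained.

Next, let $k$ be an integer with $0\le k\le(n-cn^{2/3})/2$. A Hamming ball of radius $k$ in $\{0,1\}^n$ fits into a closed Euclidean ball of radius $\sqrt{k(1-k/n)}$. The theorem implies that every other subset of $\{0,1\}^n$ that fits into such a ball has fewer points. Indeed, pass to $\{-1,1\}^n$ and put $x=(n-2k)/\sqrt n$. The squared radius becomes $n-x^2$, and $\|\vp-z\|^2\le n-x^2$ implies $z\ne0$ and $z\cdot\vp\ge(x^2+\|z\|^2)/2\ge x\|z\|$.

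The proof of Theorem~\ref{th:main} follows the probability of the tail event along the whole family of exponential tilts, rather than at the single tilt used in \cite{pin12}. By Russo's formula \cite{russo}, this probability grows at a rate determined by the probabilities that the individual summands are pivotal. If the tail were too heavy, then by induction on $n$ these pivotal probabilities would be too large, and the tilted probability would grow beyond $1$. Induction by conditioning on one summand is used in \cite{BGH,BD} as well, but there it bounds the tail directly. For equal weights at an atom, each step of the present argument is an equality.

We need three lemmas. The first collects standard properties of the beta integral. In it, $T$ is a r.v.\ with density proportional to $\rho_{n,y}$, and $Q_{n-1}(n+1):=0$.

\begin{lemma}\label{lem:Q}
Let $n\ge2$.

\emph{(a)} For $1<y\le n$, the number $D:=Q_n(y)-Q_{n-1}(y+1)$ satisfies
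\[
D=\frac{Q_{n-1}(y-1)-Q_{n-1}(y+1)}2=\frac{\Gamma(n)}{2^n\Gamma(\alpha)\Gamma(\beta)}=\frac1{n\int_\R\rho_{n,y}}
\]
and $D\le Q_n(y)\le\min(1/2,\,2nD/y)$.

\emph{(b)} One has
\begin{align*}
(\ln Q_n)'(y)&=\E(T\mid T<0)-\E T<0,\\
(\ln Q_n)''(y)&=\Var(T\mid T<0)-\Var T.
\end{align*}

\emph{(c)} If $y>1$ and $\beta\ge1/4$, then, with absolute implied constants,
\begin{gather*}
\E T=\tfrac12\ln\tfrac\alpha\beta+O\big(\tfrac1\beta\big),\quad
\Var T=O\big(\tfrac1\beta\big),\quad
\E(T^2\mid T<0)\le\tfrac2{(y-1)^2},\\
\E\tanh T=\tfrac{y-1}{n+1},\qquad\Var\tanh T\le\tfrac1n.
\end{gather*}
\end{lemma}

\begin{proof}
Integration by parts shows that both $I_{1/2}(\alpha,\beta)-I_{1/2}(\alpha,\beta-1)$ and $I_{1/2}(\alpha-1,\beta)-I_{1/2}(\alpha,\beta)$ equal $2^{-n}\Gamma(n)/(\Gamma(\alpha)\Gamma(\beta))$. Together with \eqref{eq:beta}, this gives the identities in (a). Part (b) comes from differentiating \eqref{eq:Q}. Hence $Q_n(y)\le Q_n(1)=1/2$ for $y\ge1$. Also, $Q_n(y)=nD\int_{-\infty}^0\rho_{n,y}\le2nD/y$, because $\rho_{n,y}(t)\le2e^{ty}$.

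Differentiating $\ln\int_\R\rho_{n,y}$ in $y$, one finds $\E T=\frac12(\psi(\alpha)-\psi(\beta))$ and $\Var T=\frac14(\psi'(\alpha)+\psi'(\beta))$, where $\psi$ is the digamma function. Since $\alpha\ge\beta$, the first two estimates in (c) follow. Given $T<0$, the density of $|T|$ is proportional to $e^{-(y-1)t}\cosh^{-n-1}t$, so that $|T|$ is stochastically dominated by an exponential r.v.\ with rate $y-1$. The last two statements concern the mean and variance of the beta distribution in \eqref{eq:beta}.
\end{proof}

It is convenient to multiply the summands by $\sqrt n$. By a \emph{system} we mean independent zero-mean r.v.'s $X_1,\dots,X_n$ together with numbers $b_i\ge0$ such that
\[
|X_i|\le b_i,\qquad b_1^2+\dots+b_n^2=n.
\]
The system is \emph{standard} if all the $X_i$ are Rademacher. It is \emph{two-point} if each $X_i$ takes only the values $u_i$ and $-v_i$, where either $u_i,v_i\in(0,b_i]$ or $u_i=v_i=0$. For a two-point system and a threshold $y$, write
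\begin{gather*}
S:=X_1+\dots+X_n,\qquad P:=\P(S\ge y),\qquad R_i:=\P(S-X_i\ge y+v_i),\\
m_i(t):=\E e^{tX_i},\qquad K(t):=\sum_i\ln m_i(t),\qquad G(t):=n\ln\cosh t-K(t).
\end{gather*}
Note that $R_i\le P$. Put also
\begin{equation}\label{eq:w}
w_i:=b_i^2-\E X_i^2=b_i^2-u_iv_i\ge b_i\max(b_i-u_i,\,b_i-v_i).
\end{equation}

The function $f(s):=\ln\cosh\sqrt s$ is smooth on $[0,\infty)$, with $f''<0$ and $f''(0)=-1/6$, as the product formula for $\cosh$ shows. For $t>0$ and $b\ge0$, let
\begin{equation}\label{eq:J}
\begin{split}
J_t(b)&:=f(t^2)+f'(t^2)t^2(b^2-1)-f(t^2b^2)\\
&=\tfrac12|f''(s)|\,t^4(b^2-1)^2,
\end{split}
\end{equation}
where $s$ is some point between $t^2$ and $t^2b^2$. By the concavity of $f$,
\begin{equation}\label{eq:Jmon}
J_t(b)/(b^2-1)\text{ increases in }b>1.
\end{equation}

\begin{lemma}\label{lem:G}
For a two-point system, $G$ is nonnegative and nondecreasing on $[0,\infty)$. For $t>0$, one has $m_i(t)\le\cosh tb_i$ and
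\[
G(t)\ge\sum_i\big(J_t(b_i)+\tfrac12t^2e^{-2tb_i}w_i\big).
\]
\end{lemma}

\begin{proof}
The chord of the function $s\mapsto e^{ts}$ over $[-b_i,b_i]$ lies above its graph by at least $\frac12t^2e^{-tb_i}(b_i^2-s^2)$. Hence $\cosh tb_i-m_i(t)\ge\frac12t^2e^{-tb_i}w_i$, and so
\[
\ln\cosh tb_i-\ln m_i(t)\ge1-\frac{m_i(t)}{\cosh tb_i}\ge\tfrac12t^2e^{-2tb_i}w_i.
\]
Since $\sum_iJ_t(b_i)=n\ln\cosh t-\sum_i\ln\cosh tb_i$, the lower bound on $G$ follows.

For a nondegenerate $X_i$,
\[
\frac{m_i(t)}{m_i'(t)}=\frac1{u_i}+\frac1{u_iv_i}\,\frac{u_i+v_i}{e^{t(u_i+v_i)}-1},
\]
which decreases in both $u_i$ and $v_i$. Therefore $K'(t)\le\sum_ib_i\tanh tb_i\le n\tanh t$, the last step by the concavity of $s\mapsto\sqrt s\tanh(t\sqrt s)$. Thus $G'\ge0$.
\end{proof}

The next lemma is the key one.

\begin{lemma}\label{lem:russo}
For a two-point system and any real $y$,
\[
1-P\ge\sum_iu_i(P-R_i)\int_0^\infty(1-\tanh tb_i)\,e^{ty-K(t)}\,dt.
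\]
\end{lemma}

\begin{proof}
Degenerate summands contribute nothing and may be ignored. Let $\P_t$ have density $e^{tS-K(t)}$ with respect to $\P$. Under $\P_t$ the summands are independent, and $X_i=u_i$ with probability $p_i(t):=p_ie^{tu_i}/m_i(t)$, where $p_i:=v_i/(u_i+v_i)$. Consider the pivotal events
\[
E_i:=\{y-u_i\le S-X_i<y+v_i\},
\]
for which $p_i\P(E_i)=P-R_i$. Since $\P_t(S\ge y)$ is affine in each $p_i(t)$,
\[
\frac d{dt}\P_t(S\ge y)=\sum_ip_i'(t)\P_t(E_i).
\]
For $t\ge0$,
\[
p_i'(t)=\frac{u_ip_ie^{t(u_i-v_i)}}{m_i(t)^2},\qquad
\P_t(E_i)\ge m_i(t)\,e^{t(y-u_i)-K(t)}\P(E_i).
\]
So the $i$th term of the derivative is at least $u_i(P-R_i)e^{ty-K(t)}e^{-tv_i}/m_i(t)$. Moreover, $e^{-tv_i}/m_i(t)\ge e^{-tb_i}/\cosh tb_i=1-\tanh tb_i$. Finally, the integral of the derivative over $[0,\infty)$ is at most $1-P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $y:=x\sqrt n$ and $Q:=Q_n(y)$. Since $Q_n$ is strictly decreasing, the standard system has $\P(S\ge y)\le Q$, with equality exactly when $x\in L_n$. So it must be shown that $\P(S\ge y)<Q$ for every nonstandard system. A zero-mean law on $[-b,b]$ is a mixture of zero-mean laws supported on at most two points of $[-b,b]$; see \cite[Lemma~14.4]{kallenberg}. Hence, if some nonstandard system violates the strict inequality, then so does some nonstandard two-point system.

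Suppose that the theorem fails for a given $c>6^{1/3}$. For each natural $N$, choose a nonstandard two-point system and a number $x$ with
\[
\max(N,cn^{1/6})\le x\le\sqrt n,\qquad P\ge Q,
\]
and with $n$ as small as possible. All limits below are taken as $N\to\infty$, so that $x\to\infty$ and $n\to\infty$. All estimates are uniform in the index $i$. Put
\[
\theta:=y/n\in(0,1],\quad\text{so that}\quad n\theta^3\ge c^3>6.
\]
Passing to a subsequence, assume that $\theta$ converges.

\medskip
\emph{Step 1: the basic inequality.} Let $\rho:=\rho_{n,y}$, let $D$ and $T$ be as in Lemma~\ref{lem:Q}, and put $t_0:=\theta(1-x^{-1/2})=\theta-\sqrt{x/n}$. Chebyshev's inequality for $\tanh T$ gives $\P(T\ge t_0)\to1$. Hence also $q:=\P(T\ge t_0\mid T>0)\to1$. Define
\[
g_i:=J_{t_0}(b_i)+\tfrac12t_0^2e^{-2t_0b_i}w_i,\qquad g:=\sum_ig_i.
\]
By Lemma~\ref{lem:G}, $G(t)\ge g$ for $t\ge t_0$, and $G(t)\ge0$ for $t\ge0$.

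Markov's inequality $P\le e^{K(t)-ty}$ can be written as $Pe^{G(t)}\rho(t)\le1-\tanh t$. Integrate this over $[t_0,\infty)$, and use $\int_0^\infty(1-\tanh t)\,dt=\ln2$ and $\int_0^\infty\rho=(1-Q)/(nD)\ge1/(2nQ)$. It follows that eventually
\begin{equation}\label{eq:gbound}
Pe^g\le2nQ.
\end{equation}

Let $\tilde\rho(t):=(1+g\,\mathbf 1\{t\ge t_0\})\rho(t)$ for $t>0$. Then $\tilde\rho\le e^G\rho$ and
\[
\int_0^\infty\tilde\rho=\frac{(1+qg)(1-Q)}{nD}.
\]
Let $\kappa$ be the average of $t(1+\tanh t)$ over $(0,\infty)$ with the weight $\tilde\rho$. Then
\begin{equation}\label{eq:kappa}
0\le\kappa\le\frac{\E\big(|T|(1+\tanh|T|)\big)}{\P(T\ge t_0)}.
\end{equation}
Since $1-\tanh tb$ is convex in $b\ge0$,
\[
\frac{1-\tanh tb}{1-\tanh t}\ge1-t(1+\tanh t)(b-1).
\]
The left side is positive, so its $\tilde\rho$-average is at least $(1-\kappa(b-1))_+$. Now Lemma~\ref{lem:russo} yields
\begin{equation}\label{eq:basic}
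\frac{1-P}{1-Q}\ge(1+qg)\,\frac1n\sum_iu_i\,\frac{P-R_i}D\,\big(1-\kappa(b_i-1)\big)_+.
\end{equation}
Accordingly, introduce
\begin{gather*}
d_i:=\frac{(Q-R_i)_+}D,\qquad h_i:=u_id_i\big(1-\kappa(b_i-1)\big)_+,\\
\Delta:=\Big(1-\frac1n\sum_ih_i\Big)_+.
\end{gather*}
The task is to show that the loss $\Delta$ is smaller than the gain $g$.

\medskip
\emph{Step 2: the induction hypothesis.} Suppose that $b_i^2<n$. Multiplying the summands other than $X_i$ by $\sqrt{(n-1)/(n-b_i^2)}$ produces a system of $n-1$ summands. Its tail at
\[
y_i:=(y+v_i)\sqrt{(n-1)/(n-b_i^2)}\ge x\sqrt{n-1}
\]
equals $R_i$. If $y_i>n-1$, then $R_i=0$ by the Cauchy--Schwarz inequality. Otherwise $R_i\le Q_{n-1}(y_i)$, by the minimality of $n$.

Put $\sigma:=\frac{y+1}{2(n-1)}$ and
\[
\zeta(b):=b-1+\sigma(b^2-1),\qquad z_i:=\zeta(b_i)-2(b_i-v_i).
\]
Let $s:=\frac{b_i^2-1}{2(n-1)}$, so that $|s|\le\frac12$ and $(b_i-1)s\ge0$. Then
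\begin{align*}
y_i=(y+v_i)(1-2s)^{-1/2}&\ge(y+b_i)(1+s)-2(b_i-v_i)\\
&\ge y+1+z_i.
\end{align*}
Thus, with
\[
F(z):=Q_{n-1}(y+1+z),\qquad d(z):=\frac{Q-F(z)}D,
\]
one has $d(0)=1$, and $d_i\ge d(z_i)$ whenever $F(z_i)$ is defined.

\medskip
\emph{Step 3: the case $\lim\theta>0$.} Put $\lambda:=\ln n$ and $r_i:=(b_i-1)^2+w_i$. Here $t_0$ has a positive limit. Using \eqref{eq:J} for $b_i\le2$ and \eqref{eq:Jmon} for $b_i>2$, one gets
\begin{equation}\label{eq:rg}
r_i=O(g_i).
\end{equation}
Also, $\kappa=O(\lambda)$, by \eqref{eq:kappa} and Lemma~\ref{lem:Q}(c).

Consider an index $i$ with $r_i\le\lambda^{-4}$. By \eqref{eq:w},
\[
u_i=b_i+O(r_i),\qquad z_i=(1+2\sigma)(b_i-1)+O(r_i)=O(\lambda^{-2}).
\]
We claim that
\begin{equation}\label{eq:dB}
d_i\ge1+\mu z_i-O(\lambda^2z_i^2)
\end{equation}
for some $\mu=O(\lambda)$ not depending on $i$. If $y>n-1$, then $y_i>n-1$, whence $d_i=Q/D\ge1$, and one can take $\mu=0$. If $y\le n-1$, then for $|z|\le1/\lambda$ the second beta parameter of $F(z)$, namely $(n-y-z)/2$, is at least $1/4$. On this interval Lemma~\ref{lem:Q} gives $(\ln F)'=O(\lambda)$ and $(\ln F)''=O(1)$, while $F(0)\le Q\le2D/\theta$. Hence $F=O(D)$, $d'=O(\lambda)$ and $d''=O(\lambda^2)$ there, and \eqref{eq:dB} holds with $\mu=d'(0)$.

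The lower bounds now available for the three factors of $h_i$ are each $1+o(1)$. Multiply them and use the identity $2(b-1)=(b^2-1)-(b-1)^2$. With $\ell:=\frac12\big(1+\mu(1+2\sigma)-\kappa\big)=O(\lambda)$, this gives
\begin{equation}\label{eq:hB}
h_i\ge1+\ell(b_i^2-1)-O(\lambda^5r_i).
\end{equation}
If $r_i>\lambda^{-4}$, then \eqref{eq:hB} is still true, since $h_i\ge0$ and $|b_i^2-1|\le1+2r_i$. Sum over $i$, recalling \eqref{eq:rg} and $\sum_i(b_i^2-1)=0$, to obtain
\begin{equation}\label{eq:DB}
\Delta=O(\lambda^5g/n).
\end{equation}

\medskip
\emph{Step 4: the case $\theta\to0$.} Now $1/y=o(\theta)$ and $1/n=o(\theta^2)$. By Lemma~\ref{lem:Q}(c), $\E T^2\sim\theta^2$, so that $\kappa\le(1+o(1))\theta$ by \eqref{eq:kappa}. Put $A:=\theta^{-2/3}$; then $\theta A\to0$ and $A\le n^{2/9}=o(y)$.

Uniformly in $|z|\le3A$, Lemma~\ref{lem:Q} gives $(\ln F)'(z)\sim-\theta$ and $(\ln F)''(z)=o(\theta^2)$. Hence
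\[
F(z)\sim F(0),\qquad F'(z)\sim F'(0),\qquad F''(z)\sim\theta|F'(0)|.
\]
In particular, $D=\frac12(F(-2)-F(0))=|F'(0)|(1+\theta+o(\theta))$. Therefore, for $|z|\le3A$,
\[
0<d'(z)\le2,\qquad d(z)=1+\mu z-\big(\tfrac12+o(1)\big)\theta z^2,
\]
where $\mu=1-\theta+o(\theta)$.

Consider an index $i$ with $b_i\le A$, and drop the subscript from $b_i,u_i,v_i,w_i$. One has $2\sigma\sim\theta$ and
\[
\zeta(b)=(1+2\sigma)(b-1)+\sigma(b-1)^2=(1+o(1))(b-1).
\]
So the quadratic terms of order $\theta$ in $d(\zeta(b))$ cancel, and
\[
d_i\ge d(\zeta(b))-4(b-v)=b+2\omega(b-1)+o(\theta)(b-1)^2-4(b-v),
\]
where $2\omega:=\mu(1+2\sigma)-1=o(\theta)$ does not depend on $i$. By \eqref{eq:w},
\[
ub\ge b^2-w,\qquad u(b-v)\le w,\qquad(b-u)|b-1|\le w+(b-1)^2;
\]
for the last inequality, treat $b\ge1/2$ and $b<1/2$ separately. Since $2b(b-1)=(b^2-1)+(b-1)^2$, it follows that
\[
ud_i\ge b^2+\omega(b^2-1)-o(\theta)(b+1)(b-1)^2-6w.
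\]
Multiply this by $1-\kappa(b-1)=1+o(1)$ and use the identity
\[
b^2(b-1)=\tfrac12(b^2-1)+\big(b+\tfrac12\big)(b-1)^2.
\]
With $\ell:=1+\omega-\kappa/2\to1$, the result is
\[
h_i\ge1+\ell(b^2-1)-(1+o(1))\theta\big(b+\tfrac12\big)(b-1)^2-7w.
\]
For $b_i>A$, simply $h_i\ge0\ge1+\ell(b_i^2-1)-2b_i^2$. Summing over $i$, one gets $\Delta\le\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_1&:=\frac{(1+o(1))\theta}n\sum_{b_i\le A}\big(b_i+\tfrac12\big)(b_i-1)^2,\\
\Delta_2&:=\frac7n\sum_{b_i\le A}w_i+\frac2n\sum_{b_i>A}b_i^2.
\end{align*}

On the other hand, \eqref{eq:J} and \eqref{eq:Jmon} show that eventually
\begin{alignat*}{2}
g_i&\ge\big(\tfrac1{12}-o(1)\big)\theta^4(b_i^2-1)^2+\tfrac13\theta^2w_i&\qquad&\text{if }b_i\le A,\\
g_i&\ge\tfrac1{13}\theta^4A^2b_i^2=\tfrac1{13}\theta^{8/3}b_i^2&&\text{if }b_i>A.
\end{alignat*}
Now $b+\frac12\le\frac12(b+1)^2$, $\sum_i(b_i-1)^2\le2n$, and $n\theta^3\ge c^3$. Hence
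\begin{equation}\label{eq:DA}
\Delta_1\le\big(6c^{-3}+o(1)\big)g,\quad\Delta_1=O(\theta A)=o(1),\quad\Delta_2=O(n^{-1/9}g).
\end{equation}

\medskip
\emph{Step 5: conclusion.} The system is nonstandard, so $g>0$. Since $P\ge Q$, \eqref{eq:gbound} gives $g\le\ln(2n)$. In either case, then, \eqref{eq:DB} or \eqref{eq:DA} implies that $\Delta\to0$ and $\Delta\le(6c^{-3}+o(1))g$. Also, $P-R_i\ge Dd_i$. So, by \eqref{eq:basic}, eventually
\[
1\ge(1+qg)(1-\Delta)=1-\Delta+q(1-\Delta)g\ge1+\big(1-6c^{-3}-o(1)\big)g>1.
\]
This contradiction proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Suppose that $x\to\infty$ and $x^3/\sqrt m\to\gamma\in(0,\infty)$. Put $h:=m^{-1/2}$ and $H(s):=\rho_{m,x\sqrt m}(hs)$. Then
\begin{alignat*}{2}
H(s)&=e^{sx-s^2/2}\big(1+O(x^{-3})\big)&\quad&\text{for }-1\le s\le0,\\
H(s)&=e^{sx-s^2/2}\big(1-hx+\tfrac1{12}h^2x^4+o(x^{-2})\big)&&\text{for }|s-x|\le\sqrt x.
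\end{alignat*}
The remaining parts of the numerator and the denominator in \eqref{eq:Q} have relative size $O(e^{-x/2})$. For the numerator this holds because $H(s)\le2e^{sx}$, and for the denominator because $H$ is log-concave. Hence
\begin{equation}\label{eq:exp}
Q_m(x\sqrt m)=\G(x)\Big(1+\frac{\gamma-\gamma^2/12+o(1)}{x^2}\Big).
\end{equation}
For $m=n$ we have $\gamma<6$, and so $\gamma-\gamma^2/12<3$.

Now let $m$ run through the even integers, starting near $x^6/36$. The number $x\sqrt m$ grows in steps asymptotic to $6/x^2$. After $O(x^2)$ steps it therefore lies within $O(x^{-2})$ below an even integer. For this $m$, one has $m\sim x^6/36$, so that $m<n$, and $W_m$ has an atom $x'\ge x$ with $x'-x=O(x^{-5})$. By \eqref{eq:exp} with $\gamma=6$,
\[
M_n^=(x)\ge Q_m(x'\sqrt m)=\G(x)\Big(1+\frac{3+o(1)}{x^2}\Big),
\]
which eventually exceeds $Q_n(x\sqrt n)$.
\end{proof}

What becomes of conjecture \eqref{eq:conj} between the atoms?

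It turns out that the conjecture persists on an interval to the left of each atom in the bulk of $[0,\sqrt n\,]$. The construction of Zhubr and Pinelis destroys it on an interval to the right of each sufficiently large atom below $\sqrt n$. Their original examples, which correspond to $k=1$ below, are exactly extremal for large $n$, and no counterexample is worse.

\begin{theorem}\label{th:between}
\emph{(i)} For each $\eta\in(0,1/2)$ there is $\delta>0$ such that, for all large $n$,
\[
M_n(x)=\P(W_n\ge x)
\]
whenever $\eta\le x/\sqrt n\le1-\eta$ and the interval $[x,\,x+\delta/\sqrt n\,]$ meets $L_n$.

\emph{(ii)} If $k$ is an integer, $1\le k\le n/17$, $x>0$, and
\begin{equation}\label{eq:bad}
\frac{(n-2k)^2}n<x^2\le1+\frac{(n-1-2k)^2}{n-1},
\end{equation}
then $M_n(x)>M_n^=(x)$.

\emph{(iii)} For all large $n$ and all real $x$,
\[
M_n(x)\le\frac n8\,M_n^=(x).
\]
Equality holds for all $x>0$ satisfying \eqref{eq:bad} with $k=1$, and then $M_n(x)=n2^{-n}$.
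\end{theorem}

The values of $x^2$ allowed in \eqref{eq:bad} form disjoint intervals of lengths $4k^2/(n^2-n)$. So, for large $n$, the set of $x\in[0,\sqrt n\,]$ where \eqref{eq:conj} holds and the set where it fails both have measure at least a positive constant times $\sqrt n$. Since the failure occupies whole intervals, it does not depend on how ties are counted; cf.\ the mid-tail variant of the problem in \cite{edelman}.

\begin{proof}[Proof of Theorem~\ref{th:between}]
(i) Suppose the contrary. Then, along a sequence $n\to\infty$, there are systems $X_i=b_i\vp_i$ and thresholds $y=n-2k-\delta$ such that $k$ is an integer, $0\le\delta\to0$, $\eta\le y/n\le1-\eta$, and $P>Q_n(n-2k)$.

We first show that the weights are close to $1$, in the notation of the proof of Theorem~\ref{th:main}. Steps 1--3 of that proof did not use the assumption $P\ge Q$. They used minimality only to bound $R_i$, and that bound is now supplied by the theorem itself. So \eqref{eq:gbound}, \eqref{eq:basic}, \eqref{eq:rg} and \eqref{eq:DB} apply.

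In the present range, $(\ln Q_n)'=O(1)$ and $\kappa=O(1)$, by Lemma~\ref{lem:Q}. Thus $(1-o(1))Q\le P\le Q$, whence $(P-R_i)/D\ge d_i-o(1)$. Also, $\Delta\to0$, by \eqref{eq:gbound} and \eqref{eq:DB}. Since $\sum_iu_i\le n$, inequality \eqref{eq:basic} gives $1+o(1)\ge(1+qg)(1-o(1))$. Hence $g\to0$, and so $\sum_i(b_i-1)^2\to0$.

Put $\bar b:=\frac1n\sum_ib_i\le1$, $e_i:=\bar b-b_i$, and $s^2:=\sum_ie_i^2$, so that $s\to0$. For $I\subseteq\{1,\dots,n\}$, let $Z(I):=\sum_{i\in I}e_i$. When the minus signs occupy the set $I$, the sum takes the value
\[
S(I)=\bar b\,(n-2|I|)+2Z(I).
\]
Call $I$ \emph{gained} if $|I|>k$ and $S(I)\ge y$, and \emph{lost} if $|I|=k$ and $S(I)<y$. The assumption $P>Q_n(n-2k)$ implies that there are more gained sets than lost ones.

Let $I$ be gained, with $|I|=k+j$. Since $|Z(I)|\le s\sqrt n=o(y)$, one must have $n-2|I|>0$. Therefore $Z(I)\ge j-\delta/2\ge j/2$; in particular, $s>0$ and $j\le\sqrt n$. Similarly, any $k$-set $I'$ with $Z(I')<-\delta$ is lost.

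If $U$ is uniformly distributed over the subsets of a given size of a given set, then
\begin{equation}\label{eq:conc}
\P\big(\pm(Z(U)-\E Z(U))\ge r\big)\le e^{-r^2/s^2}\quad\text{for }r>0.
\end{equation}
Indeed, the indicators $\mathbf 1\{i\in U\}$ are negatively associated \cite{JP}. So Hoeffding's bound on the moment generating function applies separately to the terms with $e_i>0$ and to those with $e_i<0$. The Cauchy--Schwarz inequality then gives $\E e^{t(Z(U)-\E Z(U))}\le e^{t^2s^2/4}$ for all real $t$.

Choose $\gamma=\gamma(\eta)>0$ so that, for large $n$ and $1\le j\le\sqrt n$, both $\frac k{n-k-j}$ and $\frac{k+j}{n-k}$ lie in $[2\gamma,1-2\gamma]$. Call a $k$-set $I'$ a \emph{partner} of a gained set $I$ if
\[
I'\cap I=\emptyset\quad\text{and}\quad-Z(I)\le Z(I')\le-\gamma Z(I).
\]
Eventually $\gamma/2>\delta$, so that all partners are lost. If $|I|=k+j$, then the average of $Z$ over the $k$-sets disjoint from $I$ is $-\frac k{n-k-j}Z(I)$. By \eqref{eq:conc}, at least half of these sets are partners of $I$.

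Let each gained set divide a unit mass equally among its partners. Fix a $k$-set $I'$ and $j\le\sqrt n$. The average of $Z$ over the $(k+j)$-sets disjoint from $I'$ is $-\frac{k+j}{n-k}Z(I')$. If one of these sets, $I$, has $I'$ as a partner, then $Z(I)$ exceeds this average by at least $2\gamma Z(I)\ge\gamma j$. By \eqref{eq:conc}, the fraction of such $I$ is at most $e^{-\gamma^2j^2/s^2}$. Since
\[
\binom{n-k}{k+j}\Big/\binom{n-k-j}k=\binom n{k+j}\Big/\binom nk\le\Big(\frac nk\Big)^j,
\]
the total mass received by $I'$ is at most $2\sum_{j\ge1}(n/k)^je^{-\gamma^2j^2/s^2}=o(1)$. So eventually there are no more gained sets than lost ones, a contradiction.

\medskip
(ii) Write $N_j:=\sum_{i\le j}\binom ni$. Let $x_*^2$, with $x_*>0$, be the right side of \eqref{eq:bad}. As in \cite{pin15,zhubr}, take $a_n=1/x_*$ and let the other weights be positive and equal. If $\vp_n=1$ and at most $k$ of the other signs are negative, then the sum is at least $\frac1{x_*}+\frac{x_*^2-1}{x_*}=x_*$. Hence
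\begin{equation}\label{eq:low}
2^nM_n(x)\ge\sum_{i\le k}\binom{n-1}i\ge\Big(1-\frac kn\Big)N_k\ge\frac{16}{17}N_k.
\end{equation}

Next, $\P(W_{n-m}\ge x)=0$ unless $n-m\ge x^2$. For $\nu\ge x^2$, the function $\nu\mapsto(\nu-x\sqrt\nu)/2$ has derivative at least $1/4$, and its value at $\nu=n$ is less than $k$. So the event $\{W_{n-m}\ge x\}$ allows at most $k-1-\lfloor m/4\rfloor$ minus signs. Since $N_{j-1}/N_j\le j/(n-j+1)\le1/16$ for $j\le k$,
\begin{equation}\label{eq:up}
2^nM_n^=(x)\le\max_{m\ge0}2^mN_{k-1-\lfloor m/4\rfloor}\le8N_{k-1}\le\tfrac12N_k.
\end{equation}
Comparing \eqref{eq:low} with \eqref{eq:up} proves (ii).

\medskip
(iii) For $x\le0$ one has $M_n^=(x)\ge1/2$, and for $x>\sqrt n$ both sides vanish. For $0<x\le\sqrt n$, write $x\sqrt n=n-2(j+r)$, with $j$ an integer and $0\le r<1$. Then $2^nM_n^=(x)\ge N_j$. If $j\ge40$, then \eqref{eq:pin} gives, for large $n$,
\[
\frac{M_n(x)}{M_n^=(x)}\le4.47\,\frac{N_{j+1}}{N_j}\le4.47\,\frac{n+1}{j+1}<\frac n8.
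\]

Let $j<40$. By Theorem~\ref{th:main} and Lemma~\ref{lem:Q}(a), $2^nM_n(x)=O(n^{j+r})$. For $r\le0.8$ the ratio is thus $O(n^{0.8})$. For $r>0.8$ and large $n$,
\[
x^2\le n-3-4j\le\frac{(n-3-2j)^2}{n-3},
\]
so that $2^nM_n^=(x)\ge2^n\P(W_{n-3}\ge x)\ge8\binom{n-3}j$. Also, by Theorem~\ref{th:main}, the integer $2^nM_n(x)$ is strictly less than $N_{j+1}$. The ratio is therefore at most $(N_{j+1}-1)/\big(8\binom{n-3}j\big)$. This equals $n/8$ for $j=0$ and is asymptotic to $n/(8j+8)$ for $j\ge1$.

Finally, under \eqref{eq:bad} with $k=1$, \eqref{eq:low} and \eqref{eq:up} give $2^nM_n(x)\ge n$ and $2^nM_n^=(x)\le8$. By the bound just proved, both are equalities.
\end{proof}

The proof of Theorem~\ref{th:main} gives no numerical value for $n_0$, and it would be useful to have one. More ambitiously, definition \eqref{eq:Q} makes sense for a real number $\nu$ of summands, and one may ask whether
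\[
M_n(x)\le\max_{x^2\le\nu\le n}Q_\nu(x\sqrt\nu)
\]
for all $n$ and all $x\in[1,\sqrt n\,]$. Theorem~\ref{th:main} confirms this for large $n$ when $x\ge cn^{1/6}$ with $c>6^{1/3}$. It does not cover a fixed $x$ as $n\to\infty$. In particular, it does not settle the question raised in \cite{pin15} of whether a bounded number of distinct weights suffices to approach $\sup_nM_n(x)$ for every $x$.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{BD}
V.~K. Bentkus and D.~Dzindzalieta.
A tight Gaussian bound for weighted sums of Rademacher random variables.
{\em Bernoulli}, 21(2):1231--1237, 2015.

\bibitem{BGH}
S.~G. Bobkov, F.~G\"otze, and C.~Houdr\'e.
On Gaussian and Bernoulli covariance representations.
{\em Bernoulli}, 7(3):439--451, 2001.

\bibitem{DJS}
D.~Dzindzalieta, T.~Ju\v{s}kevi\v{c}ius, and M.~\v{S}ileikis.
Optimal probability inequalities for random walks related to problems in extremal combinatorics.
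{\em SIAM J. Discrete Math.}, 26(2):828--837, 2012.

\bibitem{eaton}
M.~L. Eaton.
A probability inequality for linear combinations of bounded random variables.
{\em Ann. Statist.}, 2:609--614, 1974.

\bibitem{edelman}
D.~Edelman.
Worst-case nonparametric bounds for the Student $T$-statistic.
Preprint, arXiv:2508.13226, 2025.

\bibitem{efron}
B.~Efron.
Student's $t$-test under symmetry conditions.
{\em J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{JP}
K.~Joag-Dev and F.~Proschan.
Negative association of random variables, with applications.
{\em Ann. Statist.}, 11(1):286--295, 1983.

\bibitem{kallenberg}
O.~Kallenberg.
{\em Foundations of Modern Probability}.
Springer, New York, second edition, 2002.

\bibitem{KK}
N.~Keller and O.~Klein.
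Proof of Tomaszewski's conjecture on randomly signed sums.
{\em Adv. Math.}, 407:108558, 2022.

\bibitem{pin99}
I.~Pinelis.
Fractional sums and integrals of $r$-concave tails and applications to comparison probability inequalities.
In {\em Advances in Stochastic Inequalities}, volume 234 of {\em Contemp. Math.}, pages 149--168. Amer. Math. Soc., 1999.

\bibitem{pin06}
I.~Pinelis.
Binomial upper bounds on generalized moments and tail probabilities of (super)martingales with differences bounded from above.
In {\em High Dimensional Probability}, volume 51 of {\em IMS Lecture Notes Monogr. Ser.}, pages 33--52, 2006.

\bibitem{pin12}
I.~Pinelis.
An asymptotically Gaussian bound on the Rademacher tails.
{\em Electron. J. Probab.}, 17(35):1--22, 2012.

\bibitem{pin15}
I.~Pinelis.
On the supremum of the tails of normalized sums of independent Rademacher random variables.
{\em Statist. Probab. Lett.}, 99:131--134, 2015. arXiv:1204.1761.

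\bibitem{russo}
L.~Russo.
On the critical percolation probabilities.
{\em Z. Wahrsch. Verw. Gebiete}, 56(2):229--237, 1981.

\bibitem{zhubr}
A.~V. Zhubr.
On one extremal problem for $N$-cube. 2012. Cited after \cite{pin15}.

\end{thebibliography}
}

\end{document}
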